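# The Price of Sharing Regularization Parameter-Maps in Total Variation Image Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn pixelwise weights for total variation (TV) reconstruction usually let several finite differences share one weight. We determine how much accuracy this gives away when the weights are otherwise chosen in the best possible way. Our measure is the noise sensitivity, the largest ratio of mean squared error to noise variance. We reduce it to the statistical dimension of an explicit cone. We then compute it, up to logarithmic factors, for generic smooth images and videos with $N$ pixels per direction and any well-conditioned forward operator. With $k$ parameter-maps it equals $N^{-\min(k,2)}$, where $k=0$ stands for scalar parameters. Sharing a map between the spatial directions therefore costs a factor $N$ for a still image, but only logarithms for a video whose time direction has its own map. Sharing between real and imaginary parts costs a factor $N^2$. For two or more maps we also determine the error at every noise level up to the dynamic range of the image.

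## 1 Introduction

Consider the recovery of an image $\mathbf x$ from data

$$\mathbf z=\mathbf A\mathbf x+\mathbf e,$$

where $\mathbf A$ is linear and $\mathbf e$ is white Gaussian noise of variance $\sigma^2$. Weighted anisotropic TV reconstruction returns

$$S^*(\mathbf z,\boldsymbol\Lambda)=\operatorname*{argmin}_{\mathbf y}\ \tfrac12\|\mathbf A\mathbf y-\mathbf z\|_2^2+\|\boldsymbol\Lambda\nabla\mathbf y\|_1. \tag{1}$$

Kofler et al. [10] predict the parameter-map $\boldsymbol\Lambda$ with a neural network, trained through an unrolled solver for (1). Before training, one must decide which differences share a weight. They use one spatial and one temporal map for videos and a single map for still images. For complex images they give the real and imaginary parts the same weights.

Each such decision puts a ceiling on the performance of every network. The ceiling is set by the map $\boldsymbol\Lambda_{\mathrm P}$ that maximizes the peak signal-to-noise ratio (PSNR) for the given data and ground truth. It is noted in [10] that these ceilings are ordered, for example

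$$\lambda_{\mathrm P}^{xy,t}\preceq\boldsymbol\Lambda_{\mathrm P}^{xy,t}\preceq\boldsymbol\Lambda_{\mathrm P}^{x,y,t}.$$

Here $\lambda$ denotes scalar parameters, and commas separate directions with different weights.

We ask how large the gaps in such chains are. For a generic smooth image with $N$ pixels per direction, the answer is as follows, up to powers of $\log N$.

| Number $k$ of maps | Still image | Video | $\sup_\sigma \mathrm{MSE}/\sigma^2$ |
|---|---|---|---|
| 0 | $\lambda^{x,y}$ | $\lambda^{x,y,t}$ | $1$ |
| 1 | $\boldsymbol\Lambda^{xy}$ | $\boldsymbol\Lambda^{xyt}$ | $N^{-1}$ |
| 2 | $\boldsymbol\Lambda^{x,y}$ | $\boldsymbol\Lambda^{xy,t}$ | $N^{-2}$ |
| 3 | | $\boldsymbol\Lambda^{x,y,t}$ | $N^{-2}$ |

If the real and imaginary parts of a complex image share their weights, every entry of the last column becomes $1$. Counting parameters does not predict this: three shared maps provide $3N^3$ weights for $2N^3$ real unknowns.

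Section 2 fixes notation and discusses earlier work. Section 3 expresses the error of the best map through a cone, and Section 4 estimates the size of that cone and proves the main theorem. Section 5 applies it to the three designs in [10]. Section 6 discusses limitations.

## 2 Spatio-Temporal Models with Shared Weights

### 2.1 Sharing Patterns

Let $d\in\{2,3\}$, $h=1/N$ and $n=N^d$. The pixels form the grid $\mathcal I=(h\mathbb Z/\mathbb Z)^d$ in the torus $\mathbb T^d$, and the directions $1,2,3$ stand for $x,y,t$. We set

$$\tau_j\mathbf u(p)=\mathbf u(p+he_j),\qquad \nabla_j=\tau_j-I.$$

Periodicity ensures that none of the effects below comes from the image boundary. Complex images are regarded as vectors in $\mathbb R^{2n}$.

A *sharing pattern* is a partition of the real entries of $\nabla\mathbf y$ into blocks $B$. The regularizer in (1) is then

$$\sum_B\Lambda_B\phi_B(\mathbf y),\qquad \phi_B(\mathbf y)=\sum_{i\in B}|(\nabla\mathbf y)_i|,\qquad \Lambda_B\ge0.$$

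In the table, $k=0$ means one block per direction. For $k\ge1$ there are $k$ blocks per pixel, grouped as the superscript indicates. For complex images each pattern has a *shared* version, in which both parts of a difference lie in one block, and a *separate* version, in which each part has its own blocks.

### 2.2 Notation for the Errors

The error of the best map and its noise sensitivity are

$$\mathrm{MSE}(\sigma)=\frac1n\,\mathbb E\inf_{\boldsymbol\Lambda\ge0}\|S^*(\mathbf z,\boldsymbol\Lambda)-\mathbf x\|_2^2,\qquad \nu=\sup_{\sigma>0}\frac{\mathrm{MSE}(\sigma)}{\sigma^2}.$$

Since the infimum is inside the expectation, lower bounds apply to every rule for choosing $\boldsymbol\Lambda$. Refining the pattern cannot increase either quantity.

Let $\boldsymbol\varepsilon$ be a standard Gaussian vector. For a closed convex cone $K$ with projection $\Pi_K$, recall that

$$\|\Pi_K\boldsymbol\varepsilon\|_2=\sup\{\langle\boldsymbol\varepsilon,\mathbf u\rangle:\mathbf u\in K,\ \|\mathbf u\|_2\le1\}.$$

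The statistical dimension of $K$ is $\delta(K)=\mathbb E\|\Pi_K\boldsymbol\varepsilon\|_2^2$, see [1]. We write $\|\cdot\|_{1,\Omega}$ and $\|\cdot\|_{2,\Omega}$ for norms over a pixel set $\Omega$.

### 2.3 Related Literature on Weighted Total Variation and Cones

In one dimension, vanishing weights can recover piecewise constant signals exactly [6]. Learned spatial weights are studied in [3, 13], and weights shared between real and imaginary parts reappear in [14]. Sharp risk bounds for TV denoising, such as [7, 17], concern a scalar parameter. We know of no earlier rates comparing sharing patterns.

Oymak and Hassibi [11] showed that the noise sensitivity of constrained denoising is a statistical dimension. Intersections of descent cones describe optimally combined regularizers in [9, 12]. Section 3 adapts these two ideas.

The main work lies in estimating the cone. Without sharing, and for a coordinatewise monotone image on a box, it is the isotonic cone up to sign. Its dimension is then $n/N^2$ up to logarithms [2, 5]. Those results do not cover our setting. Sharing produces cones that are not defined by a partial order, and the signs of $\nabla\mathbf x$ change across curved interfaces. Even without sharing, cutting the image into monotone boxes gives only $n/N$.

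As in [7], our upper bounds write the noise as a divergence plus a remainder. The lower bound for one map on a video was suggested by boundary modes of isostatic lattices [8], pseudomodes of twisted Toeplitz matrices [15], and the use of Ronkin functions for non-Hermitian lattice operators [16]. We need no theorem from these works.

## 3 The Error of the Best Parameter-Map

For an image $\mathbf x$ and a sharing pattern, define

$$K=\{\mathbf u:\ \phi_B'(\mathbf x;\mathbf u)\le0\text{ for every block }B\}.$$

We will use that $\hat{\mathbf x}$ solves (1) if and only if

$$\mathbf A^{\mathsf T}(\mathbf z-\mathbf A\hat{\mathbf x})\in\sum_B\Lambda_B\,\partial\phi_B(\hat{\mathbf x}). \tag{2}$$

**Proposition 1.** *Let $\mathbf A$ be injective. For every $\mathbf e$,*

$$\inf_{\boldsymbol\Lambda\ge0}\|\mathbf A(S^*(\mathbf z,\boldsymbol\Lambda)-\mathbf x)\|_2\le\|\Pi_{\mathbf AK}\mathbf e\|_2.$$

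*Equality holds for all sufficiently small $\mathbf e$.*

*Proof.* Let $\hat{\mathbf x}$ solve

$$\min_{\mathbf y}\ \tfrac12\|\mathbf A\mathbf y-\mathbf z\|_2^2\quad\text{subject to}\quad\phi_B(\mathbf y)\le\phi_B(\mathbf x)\text{ for all }B. \tag{3}$$

Each constraint is a finite system of linear inequalities, so Lagrange multipliers exist. The normal of an active inequality belongs to $\partial\phi_B(\hat{\mathbf x})$. Summing the multipliers within each block therefore gives a map $\boldsymbol\Lambda$ satisfying (2). By convexity, $\mathbf u=\hat{\mathbf x}-\mathbf x$ lies in $K$. Since $\mathbf x$ is feasible,

$$\|\mathbf A\mathbf u\|_2^2\le\langle\mathbf e,\mathbf A\mathbf u\rangle\le\|\Pi_{\mathbf AK}\mathbf e\|_2\|\mathbf A\mathbf u\|_2,$$

which proves the inequality.

Choose $\eta>0$ such that $\|\mathbf A\mathbf u\|_2\le\eta$ implies that all nonzero differences of $\mathbf x$ keep their signs in $\mathbf x+\mathbf u$. For such $\mathbf u$ we have $\partial\phi_B(\mathbf x+\mathbf u)\subset\partial\phi_B(\mathbf x)$.

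Let $\|\mathbf e\|_2\le\eta$, and let $\mathbf x+\mathbf u$ solve (1) for some map. If $\|\mathbf A\mathbf u\|_2>\eta$, then $\|\mathbf A\mathbf u\|_2\ge\|\Pi_{\mathbf AK}\mathbf e\|_2$. Otherwise (2) gives $\langle\mathbf e-\mathbf A\mathbf u,\mathbf A\mathbf v\rangle\le0$ for all $\mathbf v\in K$. Taking $\mathbf A\mathbf v=\Pi_{\mathbf AK}\mathbf e$ yields the same bound. ∎

**Corollary 2.** *Suppose that $\alpha\|\mathbf u\|_2\le\|\mathbf A\mathbf u\|_2\le\|\mathbf u\|_2$ for all $\mathbf u$, with $\alpha>0$. Then*

$$\alpha^2\,\delta(K)/n\le\nu\le\alpha^{-4}\,\delta(K)/n.$$

*In particular, $\nu=\delta(K)/n$ for denoising.*

*Proof.* The supremum formula for the projection gives

$$\|\Pi_K\mathbf A^{\mathsf T}\mathbf e\|_2\le\|\Pi_{\mathbf AK}\mathbf e\|_2\le\alpha^{-1}\|\Pi_K\mathbf A^{\mathsf T}\mathbf e\|_2.$$

The function $\|\Pi_K\cdot\|_2^2$ is convex, and the covariance of $\mathbf A^{\mathsf T}\mathbf e$ lies between $\alpha^2\sigma^2I$ and $\sigma^2I$. By Jensen's inequality, $\mathbb E\|\Pi_K\mathbf A^{\mathsf T}\mathbf e\|_2^2$ lies between $\alpha^2\sigma^2\delta(K)$ and $\sigma^2\delta(K)$. The upper bound now follows from Proposition 1. The lower bound follows from its equality case and Fatou's lemma as $\sigma\to0$. ∎

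## 4 Analysis for Generic Smooth Images

We work under the following conditions.

**Assumption 3.**

1. The operator $\mathbf A$ satisfies the hypothesis of Corollary 2, with $\alpha$ independent of $N$.
2. We have $\mathbf x=f|_{\mathcal I}$ for a fixed $f\in C^\infty(\mathbb T^d)$, and no entry of $\nabla\mathbf x$ vanishes.
3. Let $j\le d$ and $v\in\{e_1,\dots,e_d,e_1\pm e_2\}$. At every point, those of the functions $\partial_1f,\dots,\partial_df,\partial_v\partial_jf$ that vanish there have linearly independent gradients.
4. If $f$ is complex, conditions 2 and 3 hold for both parts. In addition, all first partial derivatives of $\operatorname{Im}f$ are nonzero at some critical point of $\operatorname{Re}f$.

**Remark 4.** The conditions on $f$ hold on a residual subset of $C^\infty(\mathbb T^d)$. Condition 2 excludes countably many closed hyperplanes. The functions in condition 3 are independent linear functionals of the 2-jet, so that condition is generic by Thom's transversality theorem [4]. The last requirement of condition 4 is open and dense among such functions.

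Condition 3 makes all critical points nondegenerate. Hence the partial derivatives take every sign pattern in each neighborhood of a critical point.

From now on $N$ is large. The symbol $\lesssim$ hides a constant depending on $f$ and $\alpha$, and $\lessapprox$ also hides a fixed power of $\log N$. For real $f$, put

$$g_j(\xi)=N\big(f(\xi+he_j)-f(\xi)\big),\qquad s_j(p)=\operatorname{sign}g_j(p).$$

Then $g_j=\partial_jf+O(h)$ in $C^2$. By condition 2, $K=\{\mathbf u:J\mathbf u\le0\}$, where $(J\mathbf u)_B$ is the sum of $s_j(p)\nabla_j\mathbf u(p)$ over $(j,p)\in B$. For complex $f$, the operator $J$ is defined in the same way from the signs of both parts.

For one map, $J=\sum_js_j\nabla_j$. We write $J_s$ for this operator with the signs frozen at $s\in\{\pm1\}^d$. Its Fourier symbol is $\hat J_s(\zeta)=\sum_js_j(\zeta_j-1)$.

**Lemma 5.** *(i) Let $F_1,\dots,F_m$ be distinct members of a list $g_1,\dots,g_d,\partial_vg_j$, with $v$ as in Assumption 3. For $\eta_i\ge h$,*

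$$\#\{p\in\mathcal I:|F_i(p)|\le\eta_i\text{ for all }i\}\lesssim n\,\eta_1\cdots\eta_m.$$

*(ii) At most $O(n(\eta+h))$ Fourier modes satisfy $|\hat J_s|\le\eta$.*

*Proof.* (i) On the cube of side $h$ around a counted pixel, the corresponding derivatives of $f$ are $O(\eta_i)$. It suffices to bound the volume of this sublevel set near each point of the compact torus. The derivatives vanishing at that point form part of a local coordinate system. Each of the others is locally bounded away from zero, so either its $\eta_i$ is bounded below or the set is locally empty.

(ii) For fixed $\zeta_2,\dots,\zeta_d$, the condition confines the $N$-th root of unity $\zeta_1$ to a disc of radius $\eta$. ∎

### 4.1 Upper Bounds

In this subsection $f$ is real. Scaling $f$ by a positive constant does not change $K$, so we assume that the $g_j$ and their first two derivatives have norm at most $1/2$. Since $\delta(K)=\delta(-K)$, we consider vectors $\mathbf u$ with $J\mathbf u\ge0$ and $\|\mathbf u\|_2\le1$.

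We say that a pair of pixel sets $(E,\Omega)$ has *cost at most $c$* if there is a random variable $Z\ge0$ with $\mathbb EZ^2\le c$ such that, for all these $\mathbf u$,

$$\langle\boldsymbol\varepsilon1_E,\mathbf u\rangle\le Z\big(\|\mathbf u\|_{2,\Omega}+N^{-2}\big).$$

For example, $(E,E)$ has cost at most $|E|$. Suppose that nonempty sets $E_i$ partition $\mathcal I$, that $(E_i,\Omega^{(i)})$ has cost at most $c_i$, and that each pixel lies in at most $M\ge1$ of the sets $\Omega^{(i)}$. The Cauchy–Schwarz inequality gives

$$\delta(K)\le4M\sum_ic_i. \tag{4}$$

We will sort the pixels into $O(\log^2N)$ classes and attach a small symmetric convex body $\mathcal B$ to each class. In the class we choose a maximal family of centers $q$ whose pairwise differences lie outside $\mathcal B$. For each center, put

$$\Omega_i=(q+i\mathcal B)\cap\mathcal I,\qquad i=1,\dots,6.$$

By maximality, the class can be partitioned into *cells* $E\subset\Omega_1$. The bodies $q+\frac12\mathcal B$ are disjoint, so the sets $\Omega_6$ of one class have bounded overlap. By (4), it suffices to bound the total cost of the pairs $(E,\Omega_6)$ in each class.

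Finally, if $W$ is a convolution operator whose kernel has $\ell_2$-norm $\|W\|_*$, then

$$\mathbb E\|W^{\mathsf T}(\boldsymbol\varepsilon1_E)\|_2^2=|E|\,\|W\|_*^2,\qquad \mathbb E\|W^{\mathsf T}(\boldsymbol\varepsilon1_E)\|_\infty^2\lesssim\|W\|_*^2\log N. \tag{5}$$

**Proposition 6.** *For one map, $\delta(K)\lessapprox n/N$.*

*Proof.* By Lemma 5, the pixels with $\min_j|g_j|<h\log^2N$ have cost $\lessapprox n/N$. Classify the others by their sign vector $s$ and by the power of two $\ell$ with $\ell\le\min_j|g_j|<2\ell$. Let $\mathcal B$ be the ball of radius $\ell/20$, and put $a=N\ell$. The signs are constant on each $\Omega_6$, and the sizes of these sets sum to $O(n\ell)$.

Take a smooth cutoff $0\le\chi\le1$ equal to one on $q+\mathcal B$ and supported in $q+2\mathcal B$. Since $\chi J_s\mathbf u\ge0$,

$$\|\chi J_s\mathbf u\|_1=\langle J_s^{\mathsf T}\chi,\mathbf u\rangle\lesssim a^{-1}\|\mathbf u\|_{1,\Omega_6}.$$

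The product rule gives the same bound for $\|J_s(\chi\mathbf u)\|_1$.

Write $I=W_0+W_1J_s$, where $W_0$ projects onto the modes with $|\hat J_s|\le1/a$ and $W_1$ inverts $J_s$ on the other modes. Lemma 5(ii) and a dyadic summation give $\|W_0\|_*^2\lesssim1/a$ and $\|W_1\|_*^2\lesssim a$. We have

$$\langle\boldsymbol\varepsilon1_E,\mathbf u\rangle=\langle W_0^{\mathsf T}(\boldsymbol\varepsilon1_E),\chi\mathbf u\rangle+\langle W_1^{\mathsf T}(\boldsymbol\varepsilon1_E),J_s(\chi\mathbf u)\rangle.$$

By (5), the cell has cost $\lessapprox|\Omega_6|/a$. The class therefore has cost $\lessapprox n\ell/a=n/N$. ∎

With two maps we can spread the noise at a pixel in two directions. The next lemma describes how. Here $\|\cdot\|$ is the $\ell_2$-norm of the coefficients of a polynomial.

**Lemma 7.** *Let $1\le b\le a\le N$ be powers of two. There are polynomials $\mu,\beta,\gamma$, of degree less than $2a$ in $X$ and less than $b$ in $Y$, such that*

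$$1=\mu+(1-X)\beta+(1-Y)\gamma,\qquad \|\mu\|^2=\frac1{ab},\quad\|\beta\|^2\lessapprox\frac ab,\quad\|\gamma\|^2\lessapprox\frac ba.$$

*Every monomial $X^iY^m$ of $\gamma$ satisfies $i\ge(m+1)a/b$. If $b=1$, then $\gamma=0$, $\mu=a^{-1}\sum_{a\le i<2a}X^i$, and the coefficients of $\beta$ have modulus at most one.*

*Proof.* Put $R=a/b$, $F_l=l^{-1}\sum_{l\le i<2l}X^i$, $G_l=l^{-1}\sum_{0\le i<l}Y^i$ and $\mu=F_aG_b$. Summing over the powers of two $1\le l<b$, we have

$$1-\mu=(1-F_R)+\sum_l(F_{lR}-F_{2lR})G_l+\sum_lF_{2lR}(G_l-G_{2l}).$$

A difference of two probability generating polynomials in $X$, divided by $1-X$, has coefficients of modulus at most one. The same holds in $Y$.

Divide the first term and the first sum by $1-X$ to define $\beta$. Each summand has squared norm at most $4R$. Divide the last sum by $1-Y$ to define $\gamma$. Its $l$-th summand has squared norm at most $1/R$, and its monomials satisfy $i\ge2lR$ and $m+1\le2l$. There are $O(\log N)$ summands in each case. ∎

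**Proposition 8.** *For two or more maps, $\delta(K)\lessapprox n/N^2$.*

*Proof.* Refining the pattern shrinks $K$, so we take $k=2$. The directions form two groups, $\{1\},\{2\}$ if $d=2$ and $\{1,2\},\{3\}$ if $d=3$. For each group $D$, the constraint is

$$L_D\mathbf u:=\sum_{i\in D}s_i\nabla_i\mathbf u\ge0.$$

With frozen signs, $L_D$ equals $P-I$ up to a factor $\pm1$ or $\pm2$ and possibly a unit shift. Here $P$ is the transition operator of a walk with mean step $hv$:

| Group | $P$ | $v$ |
|---|---|---|
| $\{i\}$ | $\tau_i$ | $e_i$ |
| $\{1,2\}$, $s_1\ne s_2$ | $\tau_1\tau_2^{-1}$ | $e_1-e_2$ |
| $\{1,2\}$, $s_1=s_2$ | $\frac12(\tau_1+\tau_2)$ | $\frac12(e_1+e_2)$ |

We call the last walk *diffusive*. Near an interface where one group changes sign, we will use the walk of the other group to cross it. The cells become thin where that walk is nearly tangent to the interface.

*Step 1: The cells.* For a pixel $p$, choose $j$ minimizing $|g_j(p)|$, and let $D$ be the group containing $j$. Freeze the signs at $s=s(p)$. Let $Q$ be the walk of $D$, and let $P$, with mean step $hv$, be the walk of the other group. Put

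$$\theta=\partial_vg_j,\qquad g_*=\min_{i\ne j}|g_i|.$$

If $g_*(p)<h\log^2N$, then two of the $|g_i(p)|$ are below this threshold. By Lemma 5 these pixels have cost $\lessapprox n/N^2$, and we set them aside.

Fix a power of two $\rho_0$ comparable to $N^{-1/3}\log N$ if $P$ is diffusive, and to $N^{-1/2}\log N$ otherwise. Define powers of two $\ell\le\rho\le1$ by

$$\rho\le\max\{|\theta(p)|,|g_j(p)|^{1/2},\rho_0\}<2\rho,\qquad \ell\le\min\{g_*(p),\rho\}<2\ell.$$

The class of $p$ is $(j,s,\rho,\ell)$. Put $w=\min(\rho^2,\ell)$, so that $\rho\ell\le w\le\ell$ and $Nw\gtrsim\log^2N$. Using components parallel and orthogonal to $v$, let

$$\mathcal B=\{|\xi_\parallel|\le c_0\ell,\ |\xi_\perp|\le c_0w\}.$$

On $q+6\mathcal B$, the functions $\theta$ and $g_i$ vary by $O(c_0\ell)$. The function $g_j$ varies only by $O(c_0\rho\ell+c_0w)=O(c_0w)$. For a small constant $c_0$, this has three consequences.

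* **(a)** The signs $s_i$ with $i\ne j$ are constant on $\Omega_6$.
* **(b)** If $\rho>\rho_0$, then $|\theta|\ge\rho/2$ throughout $q+6\mathcal B$, or $|g_j|\ge\rho^2/2$ throughout it.
* **(c)** Within a class, $\sum|\Omega_6|\lesssim n\rho\ell^2$.

For (c), note that $|\theta|\lesssim\rho$ on $\Omega_6$. If $\ell=\rho$, then also $|g_j|\lesssim\ell^2$. If $\ell<\rho$, then $|g_j|\lesssim\ell$ and $|g_i|\lesssim\ell$ for some $i\ne j$. Lemma 5 applies in both cases.

When $D=\{1,2\}$, we have $P=\tau_3$. In that case we replace $(P,v)$ by $(P^{-1},-v)$ within the cell if necessary, so that $s_j\theta(q)\ge0$.

Choose a constant $c_1$ much smaller than $c_0$, and let $a$ be the largest power of two not exceeding $c_1N\ell$. If $\rho>\rho_0$ and $c_1\rho a\ge1$, let $b$ be the largest power of two not exceeding $c_1\rho a$. Otherwise put $b=1$. For diffusive $P$,

$$(Nw)^2/a\gtrsim\min(N\rho^3,N\ell)\gtrsim\log^2N. \tag{6}$$

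We obtain one more property.

* **(d)** For $i\le5$, at most $2a$ steps of $P$, $b$ steps of $Q$ and one unit shift lead from $\Omega_i$ into $\Omega_{i+1}$, except with probability $O(N^{-20})$.

The exception arises only for diffusive $P$, where it is bounded by (6) and Hoeffding's inequality.

*Step 2: Bounds on the differences of $\mathbf u$.* We claim that

$$\|(I-P)\mathbf u\|_{1,\Omega_4}\lesssim a^{-1}\|\mathbf u\|_{1,\Omega_6}, \tag{7}$$

and, if $b>1$, that

$$\|L_D\mathbf u\|_{1,\Omega_2}\lessapprox b^{-1}\big(\|\mathbf u\|_{1,\Omega_6}+N^{-10}\big). \tag{8}$$

By (a), $(I-P)\mathbf u$ has one sign on $\Omega_5$. Take a cutoff $\chi\ge0$, rescaled from a fixed smooth function, that equals one on $q+4\mathcal B$ and is supported in $q+5\mathcal B$. Motion along $v$ contributes $O(h/\ell)$ to $(I-P^{\mathsf T})\chi$. In the diffusive case, the first-order transverse terms cancel and leave $O(h^2/w^2)$. Both contributions are $O(1/a)$, the second by (6). Summation by parts proves (7).

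For (8), take a cutoff equal to one on $q+2\mathcal B$ and supported in $q+\frac52\mathcal B$. Its differences are $O(h/w)=O(1/b)$. Summation by parts now produces an extra term where $s_j$ changes:

$$\|L_D\mathbf u\|_{1,\Omega_2}\lesssim b^{-1}\|\mathbf u\|_{1,\Omega_3}+\|\mathbf u\|_{1,\Gamma},\qquad \Gamma=\{p\in\Omega_3:|g_j(p)|\le h\}.$$

By (b), either $\Gamma$ is empty or every line parallel to $v$ contains $O(1/\rho)$ of its pixels. Consequently,

$$\mathcal G(y):=\sum_{p\in\Gamma}\sum_{0\le i<a}P^i(p,y)\lesssim\frac{\log N}{\rho}.$$

Indeed, at most one $i$ contributes for each pair $(p,y)$. For a deterministic walk, $p$ must lie on the line through $y$. For the diffusive walk, a pixel on the $m$-th diagonal from $y$ contributes at most $1/(|m|+1)$, by symmetry and unimodality of the binomial distribution.

Averaging the identity $\mathbf u=P^l\mathbf u+\sum_{i<l}P^i(I-P)\mathbf u$ over $0\le l<a$ gives

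$$\|\mathbf u\|_{1,\Gamma}\le\sum_y\mathcal G(y)\big(a^{-1}|\mathbf u(y)|+|(I-P)\mathbf u(y)|\big).$$

By (d), the pixels outside $\Omega_4$ contribute $O(N^{-16})$. By (7), the others contribute $\lessapprox(\rho a)^{-1}\|\mathbf u\|_{1,\Omega_6}$. Since $\rho a\ge b$, this proves (8).

*Step 3: The cost of a cell.* The operators $P$ and $Q$ commute, so Lemma 7 gives

$$\mathbf u=\mu(P,Q)\mathbf u+\beta(P,Q)(I-P)\mathbf u+\gamma(P,Q)(I-Q)\mathbf u. \tag{9}$$

We evaluate (9) at $p\in E$. We first check that every value $(I-Q)\mathbf u(y)$ occurring there is bounded in modulus by $L_D\mathbf u(y')$, where $y'$ is $y$ or a fixed unit translate of it.

If $D=\{j\}$, this holds because $|\nabla_j\mathbf u|=L_D\mathbf u$ everywhere. If $D=\{1,2\}$, it suffices that the signs at $y'$ equal the frozen signs. By (a) and (b), only $s_j$ needs checking, and only when $s_j\theta\ge\rho/2$ on $q+6\mathcal B$. For a monomial $X^iY^m$ of $\gamma$, we have $i\ge(m+1)/(c_1\rho)$. Hence

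$$s_j(p)\,g_j(y')\ge|g_j(p)|+\tfrac12\rho hi-h(m+1)>0,$$

as required.

The kernels of the operators $P^iQ^m$ in (9) have disjoint supports and $\ell_2$-norm at most one. Thus Lemma 7 also bounds the kernel norms of $\mu(P,Q)$, $\beta(P,Q)$ and $\gamma(P,Q)$. Pairing (9) with $\boldsymbol\varepsilon1_E$ and using (5) and (d), we find

$$\langle\boldsymbol\varepsilon1_E,\mathbf u\rangle\le Z_0\|\mathbf u\|_{2,\Omega_2}+Z_1\|(I-P)\mathbf u\|_{1,\Omega_2}+Z_2\|L_D\mathbf u\|_{1,\Omega_2}+O(N^{-10})\|\boldsymbol\varepsilon\|_\infty.$$

The variables $Z_i$ do not depend on $\mathbf u$, and

$$\mathbb EZ_0^2\le\frac{|E|}{ab},\qquad\mathbb EZ_1^2\lessapprox\frac ab,\qquad\mathbb EZ_2^2\lessapprox\frac ba,$$

with $Z_2=0$ if $b=1$. By (7), (8) and Cauchy–Schwarz, the cell has cost $\lessapprox|\Omega_6|/(ab)$.

If $b=1$ and $P$ is diffusive, we can do better. Here $\|P^i\|_*^2\lesssim(i+1)^{-1/2}$, so $\|\mu(P)\|_*^2\lesssim a^{-3/2}$ and $\|\beta(P)\|_*^2\lesssim a^{1/2}$. The cost is then $\lessapprox|\Omega_6|a^{-3/2}$.

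*Step 4: Summation.* We use (c), $a\asymp N\ell$ and $\ell\le\rho$.

* If $\rho>\rho_0$, then $b\gtrsim\rho a$, and the class has cost $\lessapprox n\ell^2/a^2\asymp n/N^2$.
* If $\rho=\rho_0$ and $P$ is deterministic, it has cost $\lessapprox n\rho_0\ell/N\le n\rho_0^2/N\lessapprox n/N^2$.
* If $\rho=\rho_0$ and $P$ is diffusive, it has cost $\lessapprox n\rho_0\ell^{1/2}N^{-3/2}\le n(\rho_0/N)^{3/2}\lessapprox n/N^2$.

The result follows from (4). ∎

### 4.2 Lower Bounds

At a fixed noise level, the reconstruction may change the signs of some differences, and the cone $K$ no longer gives a lower bound. The next proof allows for this. Put $N_\sigma=\min(N,1/\sigma)$.

**Proposition 9.** *The following bounds hold uniformly for $0<\sigma\le1$.*

1. *For every pattern, $\mathrm{MSE}(\sigma)\gtrsim\sigma^2N^{-2}$.*
2. *For a real still image with one map, $\mathrm{MSE}(\sigma)\gtrsim\sigma^2N^{-2}N_\sigma$.*
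3. *For a complex image and the shared version of any pattern, $\mathrm{MSE}(\sigma)\gtrsim\sigma^2N^{-2}N_\sigma^2$.*

*Proof.* In parts 1 and 3 it suffices to treat the finest admissible pattern. Fix a cube $U\subset\mathbb T^d$, independent of $N$, on which all real entries of $\nabla\mathbf x$ have modulus at least $3c_2h$, with $c_2>0$.

Consider vectors $\boldsymbol\psi_1,\dots,\boldsymbol\psi_M$ of common norm $\omega$, supported in disjoint pixel sets $U_i\subset U$. Assume that $\|J\boldsymbol\psi_i\|_\infty\le c_2h$, and that every block on which $\nabla\boldsymbol\psi_i$ is nonzero involves only pixels of $U_i$. We show that

$$n\,\mathrm{MSE}(\sigma)\gtrsim M\min\{h^2,\ \sigma^2,\ \sigma^2\omega^2M/n\}. \tag{10}$$

Put $\tilde{\mathbf e}=\mathbf A^{\mathsf T}\mathbf e$. For suitable constants $c$ and $C$, the following hold together with probability at least $1/4$:

* $\langle\tilde{\mathbf e},\mathbf x\rangle\le0$;
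* $\|\tilde{\mathbf e}\|_2\le C\sqrt n$;
* $|\langle\tilde{\mathbf e},\boldsymbol\psi_i\rangle|\ge c\sigma\omega$ for at least $M/2$ indices.

Indeed, the first event has probability $1/2$, and Markov's inequality makes each of the others fail with probability at most $1/8$.

On this event, let $\hat{\mathbf x}=\mathbf x+\mathbf u$ solve (1) for any map, and suppose that $\|\mathbf u\|_2^2<c_2^2h^2M/4$. Then at least $M/4$ of the indices above also satisfy $|\mathbf u|\le c_2h$ on $U_i$. Within these sets, the differences of $\hat{\mathbf x}$ have the same signs as those of $\mathbf x$ and modulus at least $c_2h$.

Let $\boldsymbol\psi$ be the sum of $\operatorname{sign}\langle\tilde{\mathbf e},\boldsymbol\psi_i\rangle\,\boldsymbol\psi_i$ over these indices. Each block is affected by at most one summand, so $\phi_B'(\hat{\mathbf x};\boldsymbol\psi)\le\phi_B(\hat{\mathbf x})$ for every $B$. By (2) and the homogeneity of $\phi_B$,

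$$\langle\tilde{\mathbf e}-\mathbf A^{\mathsf T}\mathbf A\mathbf u,\boldsymbol\psi\rangle\le\langle\tilde{\mathbf e}-\mathbf A^{\mathsf T}\mathbf A\mathbf u,\mathbf x+\mathbf u\rangle\le(\|\tilde{\mathbf e}\|_2+\|\mathbf x\|_2)\|\mathbf u\|_2.$$

Hence $\sigma\omega M\lesssim(\omega\sqrt M+\sqrt n)\|\mathbf u\|_2$. This proves (10).

For part 1, take isolated spikes of height $c_2h$. Then $M\asymp n$ and $\omega\asymp h$.

For part 2, use Remark 4 to choose $U$ with $\partial_1f>0>\partial_2f$. There $J=\tau_1-\tau_2$. Take tent functions with increments $c_2h$, each supported on $l\asymp N_\sigma$ consecutive pixels in direction $e_1-e_2$. We can place $M\asymp n/l$ of them, and $\omega^2\asymp h^2l^3$. Then (10) gives

$$\mathrm{MSE}(\sigma)\gtrsim\min\{h^2/l,\ \sigma^2/l,\ \sigma^2h^2l\}\asymp\sigma^2h^2N_\sigma.$$

For part 3, condition 4 and Remark 4 provide a cube on which the partial derivatives of $\operatorname{Re}f$ and $\operatorname{Im}f$ have the same signs. Spikes of value $1-\mathrm i$ in this cube satisfy $J\boldsymbol\psi_i=0$. With $M\asymp n$ and $\omega=\sqrt2$, we obtain $\mathrm{MSE}(\sigma)\gtrsim\min(h^2,\sigma^2)=\sigma^2h^2N_\sigma^2$. ∎

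It remains to treat one map on a video. We do this by showing that $J$ has many very small singular values.

**Proposition 10.** *For a real video with one map, $\delta(K)\gtrsim N^2$.*

*Proof.* The matrix $J$ is square. Let $\varsigma_1\ge\dots\ge\varsigma_n$ be its singular values, and let $r$ be the number of those not exceeding $N^{-6}$. The first three steps show that $r\gtrsim N^2$.

*Step 1: An upper count.* We claim that

$$\#\{i:\varsigma_i\le\eta\}\lesssim n(\eta+h). \tag{11}$$

Require $\mathbf u$ to vanish where $\min_j|g_j|\le Ch$, with $C$ large. These are $O(nh)$ linear conditions. Split $\mathbf u=\sum_s\mathbf u_s$ according to the sign vector of the pixel. Then $J\mathbf u_s=J_s\mathbf u_s$, and these vectors have disjoint supports. Require also that the Fourier transform of $\mathbf u_s$ vanish where $|\hat J_s|\le\eta$. By Lemma 5(ii), these are $O(n(\eta+h))$ further conditions. Every nonzero remaining vector satisfies $\|J\mathbf u\|_2>\eta\|\mathbf u\|_2$, which proves (11). In particular, $r=o(n)$.

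*Step 2: Conjugation.* For $\Psi\in C^\infty(\mathbb T^3)$, put $H=\operatorname{diag}(e^{N\Psi(p)})$ and $J^\Psi=H^{-1}JH$. Write $s_j(\xi)=\operatorname{sign}\partial_jf(\xi)$, and define

$$\hat J^\Psi(\xi,\zeta)=\sum_js_j(\xi)\big(e^{\partial_j\Psi(\xi)}\zeta_j-1\big),\qquad \mathcal F(\Psi)=\mathbb E\log|\hat J^\Psi(\xi,\zeta)|.$$

Here $\xi$ is uniform on $\mathbb T^3$ and the $\zeta_j$ are uniform on the unit circle, all independently.

The matrix $J^\Psi$ has bounded entries and couples only neighboring pixels. For fixed $m$, the diagonal entry of $((J^\Psi)^{\mathsf T}J^\Psi)^m$ at $p$ equals $\mathbb E_\zeta|\hat J^\Psi(p,\zeta)|^{2m}+O(h)$, except at $O(nh)$ pixels near the interfaces. By the method of moments, the empirical distribution of the singular values of $J^\Psi$ converges to the law of $|\hat J^\Psi|$. Truncating the logarithm below at $\log\eta$, and letting $\eta\to0$ after $N\to\infty$, gives

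$$\limsup_N\frac1n\sum_{i\le n-r}\log\varsigma_i(J^\Psi)\le\mathcal F(\Psi).$$

For $\Psi=0$ we also have a lower bound. By (11), for fixed $\eta\in(0,1)$,

$$\frac1n\sum_i\log\frac{\max(\varsigma_i,\eta)}{\max(\varsigma_i,N^{-6})}\lesssim\int_{N^{-6}}^\eta(t+h)\frac{dt}t\lesssim\eta+h\log N.$$

Since $\sum_{i\le n-r}\log\varsigma_i\ge\sum_i\log\max(\varsigma_i,N^{-6})$, it follows that

$$\liminf_N\frac1n\sum_{i\le n-r}\log\varsigma_i\ge\mathcal F(0).$$

The product of the $n-r$ largest singular values is the norm of the $(n-r)$-th exterior power, so it is submultiplicative. For $H^{\pm1}$ it is at most $(\det H)^{\pm1}e^{rN\|\Psi\|_\infty}$. Applying this to $J=HJ^\Psi H^{-1}$, we conclude that

$$\mathcal F(0)-\mathcal F(\Psi)\le2\|\Psi\|_\infty\liminf_N\frac r{N^2}. \tag{12}$$

*Step 3: A function $\Psi$ with $\mathcal F(\Psi)<\mathcal F(0)$.* For $s\in\{\pm1\}^3$, put $\Sigma=s_1+s_2+s_3$ and consider the Ronkin function

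$$R_s(y)=\mathbb E\log\Big|\sum_js_j(e^{y_j}\zeta_j-1)\Big|,\qquad y\in\mathbb R^3.$$

Jensen's formula in $\zeta_1$ gives

$$R_s(y)=\mathbb E\max\big\{y_1,\ \log|e^{y_2}\zeta_2+e^{y_3}\zeta_3-\Sigma|\big\}.$$

The modulus on the right has no atoms, since its square is a nonconstant trigonometric polynomial. Thus $\partial_1R_s(y)$ is the probability that this modulus is less than $e^{y_1}$, and it is continuous in $y$. The same holds in the other variables, so $R_s$ is $C^1$.

At $y=0$, all three partial derivatives equal $\mathbb P(|\zeta_2+\zeta_3-\Sigma|<1)$. This is zero if $|\Sigma|=3$, and a constant $\kappa>0$ if $|\Sigma|=1$. Let $\mathcal M$ be the open set where two partial derivatives of $f$ have opposite signs. Then

$$\frac d{dt}\mathcal F(t\Psi)\Big|_{t=0}=\kappa\int_{\mathcal M}(\partial_1+\partial_2+\partial_3)\Psi.$$

If this vanished for every $\Psi$, then $\mathcal M$ would be invariant, up to null sets, under translations along $(1,1,1)$.

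By Remark 4, all three partial derivatives are positive on some nonempty open set. Choose a point of this set whose closed orbit along $(1,1,1)$ avoids the finitely many critical points. At a maximum of $f$ on the orbit, the partial derivatives sum to zero and do not all vanish, so that point lies in $\mathcal M$. A translation along $(1,1,1)$ therefore carries a small ball disjoint from $\mathcal M$ into $\mathcal M$. This contradicts invariance.

Hence some $\Psi$ satisfies $\mathcal F(\Psi)<\mathcal F(0)$, and (12) gives $r\gtrsim N^2$.

*Step 4: Return to the cone.* By Lemma 5, $J\mathbf x=h\sum_j|g_j|$ exceeds $h^2$ except at $O(1)$ pixels. Take the span of the last $r$ right singular vectors, and let $V$ be the subspace on which $J\mathbf u$ vanishes at those pixels. Then $\dim V\gtrsim N^2$.

Every unit vector $\mathbf u\in V$ satisfies $|J\mathbf u|\le N^{-4}J\mathbf x$ entrywise, so $\mathbf u-N^{-4}\mathbf x\in K$. Choosing $\mathbf u$ in the direction of $\Pi_V\boldsymbol\varepsilon$ gives

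$$2\|\Pi_K\boldsymbol\varepsilon\|_2\ge\|\Pi_V\boldsymbol\varepsilon\|_2-O(N^{-5/2})\|\boldsymbol\varepsilon\|_2.$$

Thus $2\sqrt{\delta(K)}\ge\sqrt{\dim V}-O(1/N)$. ∎

### 4.3 The Main Result

**Theorem 11.** *Let Assumption 3 hold and let $N$ be sufficiently large.*

1. *For a real image or video with $k$ maps,*
$$N^{-\min(k,2)}\lesssim\nu\lessapprox N^{-\min(k,2)}.$$
2. *Let $k\ge2$. For real images, and for complex images with separate weights,*
$$\sigma^2N^{-2}\lesssim\mathrm{MSE}(\sigma)\lessapprox\sigma^2N^{-2}\qquad\text{uniformly for }0<\sigma\le1.$$
3. *For complex images with shared weights, $\nu\asymp1$ for every $k$.*

*Proof.* By Corollary 2, $\nu\asymp\delta(K)/n$. For $k=0$, the cone contains $\ker J$, which has dimension at least $n-d$. For $k=1$, combine Proposition 6 with Proposition 9(2) at $\sigma=1/N$ if $d=2$, and with Proposition 10 if $d=3$.

For $k\ge2$, parts 1 and 2 follow from Propositions 8 and 9(1). With separate weights, $K$ is the product of two real cones, whose statistical dimensions add. Part 3 follows from Proposition 9(3) at $\sigma=1/N$ and from $\delta(K)\le2n$. ∎

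## 5 Applications

We now compare each sharing pattern used in [10] with an unshared alternative. Throughout, Assumption 3 holds and $0<\sigma\le1$.

### 5.1 Real-Valued Videos

By Theorem 11(2), replacing $\boldsymbol\Lambda^{x,y,t}$ by $\boldsymbol\Lambda^{xy,t}$ increases the best error by at most a power of $\log N$, at every such noise level. Merging the remaining two maps multiplies the noise sensitivity by $N$, up to logarithms. The choice in [10] therefore uses the fewest maps that attain the best rate.

The upper bound is attained by the multipliers of the convex quadratic program (3). Given the ground truth, this program produces a target map whose mean squared error is within logarithmic factors of the nonconvex bilevel optimum.

### 5.2 Still Images

By Proposition 9(2), replacing $\boldsymbol\Lambda^{x,y}$ by $\boldsymbol\Lambda^{xy}$ multiplies the best error by at least $\min(N,1/\sigma)$, up to logarithms. For $\sigma\le1/N$, Theorem 11(1) shows that this factor is sharp. Sharing between $x$ and $y$ is thus harmless for videos only because time supplies a second map.

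### 5.3 Complex-Valued Images

For $k\ge2$, Proposition 9(3) shows that sharing between real and imaginary parts multiplies the best error by at least $\min(N,1/\sigma)^2$, up to logarithms. This too is sharp for $\sigma\le1/N$.

For denoising, the mechanism is visible in (2). Wherever the differences of the two reconstructed parts are nonzero and have the same signs, both parts receive the same correction. The noise in $\operatorname{Re}\mathbf z-\operatorname{Im}\mathbf z$ then passes through unchanged, whatever map the network predicts.

## 6 Conclusion

We have determined, up to logarithms, the noise sensitivity of the best TV parameter-map for generic smooth images and videos. Each of the first two maps gains a factor $N$, and a third gains at most logarithms. Sharing between real and imaginary parts forfeits both factors.

The lower bounds apply to every network once the solver is run to convergence. The upper bounds use maps that depend on the ground truth. They describe what the variational model can express, and do not assert that a network can learn those maps.

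Our assumptions exclude jumps, exactly flat or static regions, and operators whose condition number grows with $N$, such as the Radon transform. We have not optimized the logarithmic factors. For $\sigma>1/N$, the losses in Sections 5.2 and 5.3 are lower bounds only. For $\boldsymbol\Lambda^{xyt}$, the loss of a factor $N$ is proved as $\sigma\to0$ at fixed $N$, and the range of noise levels over which it persists remains open.
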